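# A Short Proof of the Robustness of Stationary Solutions to Stochastic Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the theorem of Cromvik and Patriksson on stochastic mathematical programs with a strongly monotone equilibrium constraint. It states that, under a constraint qualification, limits of Clarke stationary solutions along a dominated, weakly convergent sequence of distributions are weakly Clarke stationary. We prove it by separating a point from a convex set and integrating one fixed function. No Fatou lemma for varying measures, set convergence, or bound on Lagrange multipliers is needed. The printed statement is false if read literally, and we make two corrections, both justified by counterexamples. First, the Lipschitz modulus of the reduced objective must be assumed integrable, also against the dominating measure. Second, the existence of a limit point requires a boundedness hypothesis. For a given modulus, the only property of the distributions that our proof uses is also necessary for the theorem. The same device proves a corrected form of the companion result on global optima.

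**Keywords:** Stochastic mathematical program with equilibrium constraints, Solution stability, Clarke stationarity, Fritz John conditions

# 1 Introduction

When a design is optimized against random data, the distribution of the data is rarely known exactly. One therefore wants designs computed from approximate distributions to approach solutions of the true problem. Stochastic mathematical programs with equilibrium constraints (SMPECs, see [1, 2]) are usually nonconvex, so for them the question matters most for stationary solutions. Cromvik and Patriksson [3, Theorem 3.2] addressed this case, and their theorem is the subject of this paper.

The proof in [3] has four stages. It moves a Clarke derivative under the integral sign. It then takes a limit in which the integrand and the measure vary together, a step that calls for a Fatou lemma for varying measures (see e.g. [4]). The result is converted into an inclusion for an outer limit of sets. Finally, the Lagrange multipliers are shown to be bounded.

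Related results have since been obtained under other hypotheses. Liu, Römisch and Xu [5] measure perturbations in a problem-dependent distance. Milz [6, Theorem 5.2] treats weak convergence for smooth integrands, by means of a limit theorem for varying measures and a compactness argument for gradients. Le [7, Theorem 1 and Corollary 2] treats set-valued integrands, using product measures, truncation, uniform estimates for support functions, and graphical convergence. The last two results need no domination of the measures. They do assume joint semicontinuity in the design and the random parameter, whereas the data in [3] are only measurable in the latter.

Our proof replaces all four stages by one observation. A point that is not weakly stationary has a strictly feasible descent direction. The descent is certified on a whole ball by the integral of a single function, and so it survives a small change of the measure. Hence the ball eventually contains no stationary solution.

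The ingredients are classical. Taking a supremum over a small ball before passing to the limit is the device of Wald [8], and Shapiro and Xu [9] use it for generalized gradients of sample averages. The separation argument is the one behind the Fritz John conditions [10, 11]. The persistence of descent directions is familiar from the theory of algorithms and consistent approximations [12]. Our contribution is to apply Wald's device directly to difference quotients, after the separation, so that only a sequence of real numbers has to converge.

We stress that [3, Theorem 3.2] cannot be proved exactly as printed. Its proof relies on integrability conditions that do not follow from its hypotheses; we state them as Assumption D. Its parenthetical claim that a limit point exists is also false, and we give sufficient conditions instead. We assume no continuity in the random parameter, no Clarke regularity, and no compactness.

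The paper proceeds as follows. Section 2 sets up the model. Section 3 contains the stability proofs; the main result is Theorem 3.2, which does not depend on Section 3.1. Section 4 shows that the corrections are needed and that our condition on the distributions cannot be weakened. Section 5 concludes.

# 2 Stochastic Mathematical Programs with Equilibrium Constraints

## 2.1 The Model

Let $\Omega$ be a metric space, and let $P,P_1,P_2,\dots$ be Borel probability measures on $\Omega$, with expectations $\mathbb E,\mathbb E_1,\mathbb E_2,\dots$. Measurability refers to the Borel $\sigma$-algebra, or to its completion for a measure dominating all the measures under discussion. The problem is

$$
(\mathrm{SMPEC}_\Omega)\qquad \min_{(x,y(\cdot))}\ \mathbb E[f(x,y(\omega),\omega)]\quad\text{s.t.}\quad x\in X,\quad y(\omega)\in S(x,\omega)\ \ P\text{-a.s.}
$$

Here $X\subseteq\mathbb R^n$ is nonempty, $C\subseteq\mathbb R^m$ is a polyhedron, and

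$$
S(x,\omega):=\{y\in C\mid F(x,y,\omega)^T(y'-y)\ge 0\ \text{ for all } y'\in C\}.
$$

A superscript $k$ on the name of a problem means that $P_k$ is used in place of $P$. Assumptions A and B are those of [3].

**Assumption A**

- (A1) For each $x$, the set $S(x,\omega)$ depends measurably on $\omega$.
- (A2) $X$ is closed, and $S(\cdot,\omega)$ almost surely has a closed graph.
- (A3) $f$ is a Carathéodory function with a $P$-integrable minorant $\ell(\omega)$. It is uniformly weakly coercive, which we take to mean that $\inf_{y,\omega}f(x,y,\omega)\to\infty$ as $\|x\|\to\infty$ in $X$.
- (A4) Some design in $X$ has an equilibrium almost surely.

**Assumption B**

- (B1) Each $f(\cdot,\cdot,\omega)$ is Lipschitz.
- (B2) Each $F(\cdot,\cdot,\omega)$ is $C^1$, and $F(x,\cdot,\omega)$ is strongly monotone on $C$ with a modulus $c>0$ common to all $x$ and $\omega$.
- (B3) $X=\{x\mid g_i(x)\le0,\ i=1,\dots,p\}$ with $g_i\in C^1$.
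- (B4) For each $x\in X$ there is a $d$ with $\nabla g_i(x)^Td<0$ whenever $g_i(x)=0$ (the Mangasarian–Fromovitz condition).

Generalized gradients at boundary points of $X$ involve nearby points outside $X$. Whenever they occur, (A1) and (B2) are therefore understood to hold for $x$ in an open set $U\supseteq X$.

Under (B2), $S(x,\omega)$ consists of one point $\sigma(x,\omega)$, since a continuous, strongly monotone variational inequality over a nonempty closed convex set has exactly one solution [13, Theorem 2.3.3]. Adding the variational inequalities at $z$ and $z'$ and using strong monotonicity gives

$$
c\,\|\sigma(z,\omega)-\sigma(z',\omega)\|\le\|F(z,\sigma(z',\omega),\omega)-F(z',\sigma(z',\omega),\omega)\|. \tag{1}
$$

In particular, $\sigma(\cdot,\omega)$ is continuous. Put

$$
\varphi(x,\omega):=f(x,\sigma(x,\omega),\omega),\qquad \Phi(x):=\mathbb E[\varphi(x,\omega)],\qquad \Phi_k(x):=\mathbb E_k[\varphi(x,\omega)].
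$$

The function $\varphi$ is continuous in $x$ and measurable in $\omega$. The one-level problem $(\mathrm{SNLP}_\Omega)$ is to minimize $\Phi$ over $X$.

**Assumption D** Each $x\in X$ is the center of an open ball $V\subseteq U$ for which there are a measurable function $\kappa\ge1$ and a measure $Q$ such that:

- (D1) $\mathbb E[\kappa]<\infty$, and $|\varphi(z,\omega)-\varphi(z',\omega)|\le\kappa(\omega)\|z-z'\|$ for all $z,z'\in V$ and $\omega\in\Omega$.
- (D2) $P_k\le Q$ for all $k$, and $\int\kappa\,dQ<\infty$.

Condition (D1) is a local form of inequality (1) in [3]. Suppose that $L(\omega)$ is a Lipschitz constant of $f(\cdot,\cdot,\omega)$ and that $M(\omega)$ bounds $\|\nabla_xF(z,\sigma(z',\omega),\omega)\|$ for $z,z'\in V$. Then our estimate (1) shows that any integrable $\kappa\ge\max\{1,L(1+M/c)\}$ satisfies (D1).

Condition (D2) makes precise the hypothesis in [3] that the sequence $\{P_k\}$ has a measurable upper bound. For densities $p_k\le\bar p$, take $Q(d\omega)=\bar p(\omega)\,d\omega$. Then $\kappa\bar p$ is the integrable majorant needed for the dominated convergence arguments of [3].

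## 2.2 Stationary Solutions

For a function $\theta$ that is Lipschitz near $x$, Clarke's directional derivative and generalized gradient are

$$
\theta^0(x;h):=\limsup_{z\to x,\ t\downarrow0}\frac{\theta(z+th)-\theta(z)}{t},\qquad
\partial\theta(x):=\{\xi\mid \xi^Th\le\theta^0(x;h)\ \text{for all }h\}.
$$

The function $\theta^0(x;\cdot)$ is finite and sublinear [14, Proposition 2.1.1]. For $\varphi$, both operations act on $x$. We write $\mathbb E[\partial\varphi(x,\omega)]$ for the set of vectors $\mathbb E[v]$, where $v$ is integrable and $v(\omega)\in\partial\varphi(x,\omega)$ almost surely.

**Definition 2.1** *A point $x\in X$ is Clarke stationary for $(\mathrm{SNLP}_\Omega)$ if $\Phi$ is finite and Lipschitz near $x$, and there are $\mu_i\ge0$ with $\mu_ig_i(x)=0$ and*

$$
-\sum_{i=1}^p\mu_i\nabla g_i(x)\in\partial\Phi(x).
$$

*It is weakly Clarke stationary if such multipliers exist with $\mathbb E[\partial\varphi(x,\omega)]$ in place of $\partial\Phi(x)$.*

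Assume (D1), and fix $x\in X$ and $h\in\mathbb R^n$. For $r>0$ so small that all the points involved lie in $V$, define

$$
D_r(\omega):=\sup\left\{\frac{\varphi(z+th,\omega)-\varphi(z,\omega)}{t}\ \middle|\ \|z-x\|<r,\ 0<t<r\right\}. \tag{2}
$$

This function is measurable, because rational $z$ and $t$ give the same supremum. By (D1) and the definition of the upper limit,

$$
|D_r|\le\kappa\|h\|,\qquad D_r(\omega)\downarrow\varphi^0(x,\omega;h)\quad\text{as } r\downarrow0. \tag{3}
$$

The following standard description of an expected generalized gradient involves only one point and one measure. It is used tacitly in [3] and quoted in [7, Lemma 5]. For completeness we include a proof, which follows the Hahn–Banach argument of Strassen [15].

**Lemma 2.1** *Under (D1), the set $K:=\mathbb E[\partial\varphi(x,\omega)]$ is nonempty, convex and compact, and $\max_{\xi\in K}\xi^Th=\mathbb E[\varphi^0(x,\omega;h)]$ for all $h$.*

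**Proof.** For measurable simple functions $H:\Omega\to\mathbb R^n$, put $s(H):=\mathbb E[\varphi^0(x,\omega;H(\omega))]$. This functional is finite and sublinear. Its restriction to constants is therefore the support function of the nonempty compact convex set $K':=\{\xi\mid\xi^Th\le s(h)\text{ for all }h\}$. Clearly $K\subseteq K'$.

Given $\xi\in K'$, extend $h\mapsto\xi^Th$ to a linear functional $\Lambda\le s$ on the simple functions. Since $|\Lambda(1_Ah)|\le\|h\|\,\mathbb E[1_A\kappa]$, the set function $A\mapsto\Lambda(1_Ah)$ is a signed measure that is absolutely continuous with respect to $P$. The Radon–Nikodym theorem gives an integrable $v$ with $\Lambda(1_Ah)=\mathbb E[1_Av^Th]$ for all $A$ and $h$. Thus $\mathbb E[v]=\xi$. As $\Lambda\le s$, almost surely $v(\omega)^Th\le\varphi^0(x,\omega;h)$ for all rational $h$, and hence for all $h$. So $\xi\in K$. $\square$

# 3 Solution Stability

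Both stability proofs pass to the limit in $k$ only for functions that do not depend on $k$.

**Lemma 3.1** *Let $P_k\to P$ weakly, and let $P_k\le Q$ for a finite measure $Q$. Then $\mathbb E_k[u]\to\mathbb E[u]$ for every $u\in L^1(P+Q)$.*

**Proof.** For every bounded continuous function $b$,

$$
|\mathbb E_k[u]-\mathbb E[u]|\le|\mathbb E_k[b]-\mathbb E[b]|+\int|u-b|\,d(P+Q).
$$

The first term tends to zero. The second can be made arbitrarily small, since the bounded continuous functions are dense in $L^1$ of a finite Borel measure on a metric space. $\square$

In Assumption D, the measure $Q$ is finite because $\kappa\ge1$. Hence weak convergence and Assumption D imply that

$$
\mathbb E_k[\kappa]<\infty\ \text{ for all }k,\qquad \mathbb E_k[u]\to\mathbb E[u]\ \text{ for every measurable }u\text{ with }|u|\le\kappa. \tag{4}
$$

## 3.1 Stability of Globally Optimal Solutions

The result on global optima, [3, Theorem 3.1], also fails as printed (Example 4.1). Its proof takes the response to be continuous in $x$ and $\omega$, which its hypotheses do not ensure. We prove a corrected version that allows either domination or joint continuity. In this subsection $F$ is only strictly monotone in $y$. Thus $S(x,\omega)$ has at most one element, and we set $\varphi(x,\omega):=+\infty$ when it is empty.

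**Theorem 3.1 (Stability of Global Optima)** *Let Assumption A hold, let each $F(x,\cdot,\omega)$ be strictly monotone, let each $\varphi(\cdot,\omega)$ be lower semicontinuous on $X$, and let $P_k\to P$ weakly. Suppose that one of the following holds:*

*(a) $P_k\le Q$ for a finite measure $Q$, and $\ell$ and $\varphi(\hat x,\cdot)$ belong to $L^1(P+Q)$ for some optimal design $\hat x$ of $(\mathrm{SMPEC}_\Omega)$.*

*(b) $\Omega$ is compact, and $\varphi$ is finite and continuous on $X\times\Omega$.*

*If $x^k$ is an optimal design for $(\mathrm{SMPEC}_\Omega)^k$ for each $k$, then $\{x^k\}$ is bounded, and $(x^*,\sigma(x^*,\cdot))$ solves $(\mathrm{SMPEC}_\Omega)$ for every limit point $x^*$.*

**Proof.** In case (b), $\Phi$ is continuous and coercive, so an optimal design $\hat x$ exists there too. In both cases $\Phi_k(x^k)\le\Phi_k(\hat x)\to\Phi(\hat x)<\infty$, so $\{x^k\}$ is bounded by (A3). Pass to a subsequence with $x^k\to x^*$, and put

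$$
u_j(\omega):=\inf\{j,\ \varphi(x^*,\omega),\ \varphi(x^j,\omega),\ \varphi(x^{j+1},\omega),\dots\}.
$$

Then $\min\{\ell,0\}\le u_j\le j$, so Lemma 3.1 applies to $u_j$ in case (a). In case (b), $u_j$ is bounded and continuous, because $\{x^*,x^j,x^{j+1},\dots\}$ is compact. Hence

$$
\mathbb E[u_j]=\lim_k\mathbb E_k[u_j]\le\limsup_k\Phi_k(x^k)\le\Phi(\hat x).
$$

Lower semicontinuity gives $u_j\uparrow\varphi(x^*,\cdot)$, so $\Phi(x^*)\le\Phi(\hat x)$ by monotone convergence. $\square$

## 3.2 Stability of Stationary Solutions

**Theorem 3.2 (Stability of Stationary Solutions)** *Let Assumptions A, B and D hold, and let $P_k\to P$ weakly. For each $k$, let $x^k$ be Clarke stationary for $(\mathrm{SNLP}_\Omega)^k$, with response $y^k=\sigma(x^k,\cdot)$. Then every limit point $x^*$ of $\{x^k\}$ is weakly Clarke stationary for $(\mathrm{SNLP}_\Omega)$, and $y^k\to\sigma(x^*,\cdot)$ pointwise along the corresponding subsequence. A limit point exists if $X$ is bounded or if $\sup_k\Phi_k(x^k)<\infty$.*

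*The same conclusions hold if weak convergence and (D2) are replaced by their consequence (4).*

**Proof.** Either condition for the existence of a limit point makes $\{x^k\}$ bounded, the second by (A3). Now pass to any subsequence with $x^k\to x^*\in X$. The responses converge by (1).

Let $I:=\{i\mid g_i(x^*)=0\}$ and $K:=\mathbb E[\partial\varphi(x^*,\omega)]$. We claim that

$$
0\in\operatorname{conv}\big(K\cup\{\nabla g_i(x^*)\mid i\in I\}\big). \tag{5}
$$

Suppose not. Strictly separating this compact convex set from the origin and using Lemma 2.1, we obtain an $h$ with

$$
\mathbb E[\varphi^0(x^*,\omega;h)]<0,\qquad \nabla g_i(x^*)^Th<0\quad(i\in I).
$$

Form $D_r$ as in (2), at the point $x^*$ and in the direction $h$. By (3) and dominated convergence, we can fix $r$ with $\mathbb E[D_r]<0$. By (4) and (B3), for large $k$ we have

$$
\mathbb E_k[D_r]<0,\qquad\|x^k-x^*\|<r,\qquad\nabla g_i(x^k)^Th<0\ \ (i\in I),\qquad g_i(x^k)<0\ \ (i\notin I).
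$$

Fix one such $k$, and let $\mu$ be a multiplier vector for $x^k$. Then $\mu_i=0$ for $i\notin I$, and

$$
0\ \le\ -\sum_{i\in I}\mu_i\nabla g_i(x^k)^Th\ \le\ \Phi_k^0(x^k;h)\ \le\ \mathbb E_k[D_r]\ <\ 0.
$$

The second inequality is the stationarity of $x^k$. The third holds because, for $z$ near $x^k$ and small $t>0$, the quotient $(\Phi_k(z+th)-\Phi_k(z))/t$ is the $P_k$-expectation of one of the quotients in (2). This contradiction proves (5).

Since $K$ is convex, (5) says that

$$
0=\lambda_0\xi+\sum_{i\in I}\lambda_i\nabla g_i(x^*)
$$

for some $\xi\in K$ and nonnegative weights with sum one. If $\lambda_0$ were zero, the inner product with the vector $d$ of (B4) would give $0<0$. So $\lambda_0>0$, and the multipliers $\lambda_i/\lambda_0$ for $i\in I$, and $0$ for $i\notin I$, show that $x^*$ is weakly Clarke stationary. $\square$

# 4 Necessity of the Assumptions

We use the following family of problems. Let $n=m=1$, $U=(-2,2)$, $X=\{x\mid x^2-1\le0\}$ and $C=\mathbb R$. Given a function $\psi\ge0$ on $U\times\Omega$ that is $C^1$ in $x$ and measurable in $\omega$, put

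$$
f(x,y,\omega):=|y|,\qquad F(x,y,\omega):=y-\psi(x,\omega). \tag{6}
$$

Then Assumptions A and B hold, and $\varphi=\sigma=\psi$.

**Proposition 4.1 (Sharpness of Condition (4))** *Fix $P$, $\{P_k\}$, and a measurable $\kappa\ge1$ that is integrable for each of these measures. The following are equivalent:*

*(i) Condition (4) holds.*

*(ii) For every SMPEC satisfying Assumptions A and B, and (D1) with this $\kappa$, all limit points of Clarke stationary solutions to $(\mathrm{SNLP}_\Omega)^k$ are weakly Clarke stationary for $(\mathrm{SNLP}_\Omega)$.*

**Proof.** Theorem 3.2 shows that (i) implies (ii). Suppose that $|u|\le\kappa$ and $\mathbb E_k[u]\not\to\mathbb E[u]$. Put $w:=u-\mathbb E[u]$, and use (6) with

$$
\psi(x,\omega):=\frac{\tfrac12x^2-w(\omega)x+2|w(\omega)|}{3+\mathbb E[\kappa]}.
$$

On $U$ we have $\psi\ge0$ and $|\partial\psi/\partial x|\le\kappa$, so (D1) holds. The projection $x^k$ of $\mathbb E_k[w]$ onto $[-1,1]$ is optimal and Clarke stationary for $(\mathrm{SNLP}_\Omega)^k$, and $\{x^k\}$ has a nonzero limit point. Since $\mathbb E[w]=0$, the origin is the only optimal solution, and the only weakly Clarke stationary solution, of $(\mathrm{SNLP}_\Omega)$. $\square$

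Thus nothing is lost by our reading of the upper bound in [3]. Any condition on the measures that makes the theorem true for all problems with modulus $\kappa$ implies (4), and is therefore covered by Theorem 3.2.

**Example 4.1 (A Measurable Bound Is Not Enough)** Let $P$ be Lebesgue measure on $[0,1]$, and let $P_k$ have density $p_k=4^k1_{A_k}$, where

$$
A_k:=\bigcup_{j=0}^{k-1}\left[\frac jk,\frac{j+4^{-k}}k\right].
$$

Each interval $[j/k,(j+1)/k]$ has $P_k$-measure $1/k$, so $P_k\to P$ weakly. Since $\sum_kP(A_k)=1/3$, almost every point lies in only finitely many $A_k$. Hence the measurable bound $\sup_kp_k$ is finite almost everywhere. However, the indicator $u$ of $\bigcup_kA_k$ has $\mathbb E_k[u]=1$ and $\mathbb E[u]\le1/3$. The construction in Proposition 4.1, with $\kappa=1$, now contradicts the literal statements of both Theorems 3.1 and 3.2 of [3].

**Example 4.2 (Assumptions A and B Cannot Replace (D1))** Let $P_k=P$ be Lebesgue measure on $(0,1]$, and use (6) with

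$$
\psi(x,\omega):=2+x+\omega^{-1/2}-x^3\omega^{-2}e^{-x^2/\omega}.
$$

The last term is a classical counterexample to differentiation under the integral sign. Since $|t^3e^{-t^2}|\le1$, taking $t=x/\sqrt\omega$ shows that $\psi\ge0$ on $U$. Integration gives $\Phi(x)=4+x-xe^{-x^2}$, so $\Phi'(0)=0$, and $x^k=0$ is Clarke stationary for every $k$. But $\partial\varphi(0,\omega)=\{1\}$ for every $\omega$, and the constraint is inactive at $0$. So the limit $0$ is not weakly Clarke stationary.

**Example 4.3 (A Limit Point Need Not Exist)** Take $X=C=\mathbb R$, $g_1\equiv-1$, $F(x,y,\omega)=y$, $f(x,y,\omega)=|x|+\sin x+|y|$ and $P_k=P$. Assumptions A, B and D hold. The points $x^k=(2k+1)\pi$ are Clarke stationary and tend to infinity.

# 5 Summary, Conclusions and Future Research

Under Assumptions A, B and D, the robustness of stationary solutions follows from one separation and the convergence of the numbers $\mathbb E_k[D_r]$. No limit of multipliers or generalized gradients is taken, and the constraint qualification enters only in the last step, at the limit point. The examples show why the statement in [3] has to be corrected. Proposition 4.1 shows that, for a given integrable Lipschitz modulus, (4) is exactly the condition on the distributions under which the theorem holds.

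The argument is qualitative, and it depends on a unique lower-level response. It would be interesting to know whether a comparable certificate of descent exists when the equilibrium is not unique.
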